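# User Rebates in Sequential Order Flow Auctions under Proposer-Builder Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much maximal extractable value (MEV) an exclusive order flow auction (OFA) returns to users when many orders are sold, one at a time, before the block-building auction. Each order has a common value that the builders learn on its arrival, and is sold by first-price auction with upfront payment and no reserve. The builders' own MEV has i.i.d. log-concave noise. For any number of builders, pure subgame-perfect equilibria without overbidding exist and all have the same prices. One builder buys every order. The orders too small to overturn its lead receive an expected total of at most the mean absolute difference of the noise, however much they are worth together. For exchangeable values $v_1,\dots,v_K$, the expected total rebate is $\sum_k \mathbf E(v_k-d)^+$, up to an error bounded independently of the orders, where $d$ is the best builder's head start. The head start is thus charged once per order rather than once per block. For two builders we obtain an exact formula. We also give a pay-on-inclusion rule that returns the full value of every order in the same environment.

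## 1. Introduction

On a blockchain such as Ethereum, whoever assembles a block can profit from the selection and ordering of its transactions. Much of this profit, the maximal extractable value (MEV), originates in users' orders. Two auctions decide who keeps it.

**Proposer-Builder Separation (PBS).** The validator of a slot sells the right to fill the block. Specialized builders bid for this right, and the winner earns its margin over the runner-up.

**Order Flow Auction (OFA).** Before the block is sold, a user may auction the exclusive right to execute an order. The hope is that competition among builders will push the price, which is the user's rebate, up to the order's MEV. However, the buyer realizes this MEV only if it also wins the block. This is the double auction problem [5].

**Many Orders and One Block.** Ma, Tang and Yao [9] model the two auctions as one game and find that it favors the stronger builder. They consider a single order, draw the two winners independently, and treat the users' fraction of a bid as a parameter. This leaves open how much MEV an OFA returns when a block contains many orders. Each purchase then changes the buyer's chance of winning the block, and with it the value of every later order to every builder. We solve a model with this feedback.

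**Main Contributions.** In items 1–3, orders have common values and are sold by first-price auction, with upfront payment and no reserve. Block values have i.i.d. log-concave noise. Equilibria are pure and subgame-perfect, with no overbidding.

1. For any number $M$ of builders and any integrable process of order values, an equilibrium exists and its prices and payoffs are unique. The leading builder wins every order (Theorem 3.4).
2. Call an order *pivotal* if it is worth more than the current lead. Each pivotal order more than doubles the lead, so there are few of them. All other users together receive at most $\sigma$ in expectation, where $\sigma$ is the mean absolute difference of the noise. This holds even for identical builders. Entry by a builder no stronger than the runner-up lowers every rebate (Theorem 4.1).
3. For exchangeable order values, the expected total rebate is $\sum_k\mathbf E(v_k-d)^+$ up to a bounded error, where $d$ is the initial gap between the two best builders. For $M=2$ the formula is made exact (Theorem 4.3). A head start as large as the largest single order therefore keeps the total rebate below $\sigma/2$.
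4. We consider two variations. For two builders with different, bounded order values, the total rebate is at most $\sigma$ under independence, symmetry and gap conditions (Theorem 5.1). With common values, payment on inclusion and sharing of tied orders return all of the MEV in the orders (Proposition 5.2).

**Related Literature.** The closest model is that of Gupta, Pai and Resnick [6], who study one order and two builders. Without noise, they show that the order sells for $(v-d)^+$ and that the stronger builder earns $d+\min\{v,d\}$, so the OFA at most doubles an advantage. They also treat random block values. We use their timing, and find that with $K$ orders the factor $2$ becomes $K+1$. Order flow as a cause of centralization is further studied in [2, 13, 14]. Resnick [11] shows that upfront payments outperform contingent ones for one order of uncertain value, and names multiple orders as a topic for future work.

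The idea that an early advantage snowballs and discourages rivals is classical; see Fudenberg et al. [3], Vickers [12] and especially Krishna [8]. Gale and Stegeman [4] analyze two-bidder sequential auctions with complete information. With three or more bidders, each round is an auction with externalities in the sense of Jehiel and Moldovanu [7], and equilibria exist but are generally not unique [10]. To our knowledge, uniqueness for $M$ builders with noisy block values, the uniform rebate bound, and the formula for orders of random size are new.

**Organization of the paper:** Section 2 sets up the model, and Section 3 solves the builders' game. Section 4 computes the rebates. Section 5 treats the two variations, Section 6 gives a numerical example, and Section 7 concludes.

## 2. The Model

We use the following notation.

- $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.
- $e_i$ is the $i$-th unit vector, and $\partial_i$ is the derivative in the $i$-th argument.
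- $\mathbf I(A)$ is the indicator of the event $A$.

There are $M\ge2$ builders and $K$ orders. Builder $i$ can extract $f_i$ from the block without any auctioned order.

**Assumption 2.1.** *We have $f_i=\bar f_i+\xi_i$, where $\bar f_1\ge\dots\ge\bar f_M$ are public. The $\xi_i$ are i.i.d. with mean zero and a positive log-concave density on $\mathbb R$. Builder $i$ learns $\xi_i$ after the last order is sold.*

**Assumption 2.2.** *Order $k$ is worth $v_k>0$ to whichever builder includes it, and $\mathbf E v_k<\infty$. When it is sold, the builders share the information $\mathcal F_k$, which includes $v_k$. The filtration $(\mathcal F_k)$ is exogenous and independent of the $\xi_i$.*

The values may be dependent, and the builders may know anything from nothing to everything about future orders. We write

$$d=\bar f_1-\bar f_2,\qquad V=\sum_{k=1}^K v_k,\qquad \zeta=\xi_1-\xi_2,\qquad \sigma=\mathbf E|\zeta|,\qquad w(z)=\mathbf E(\zeta-z)^+ .$$

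The function $w$ is convex and decreasing, with $w(0)=\sigma/2$ and $w(-z)=z+w(z)$.

The orders are sold in turn by first-price auctions with nonnegative bids. The winner of order $k$ pays its bid $p_k$ to the user at once, and holds the order exclusively. Outcomes are public, and there is no resale. The *position* $B_i$ of builder $i$ is $\bar f_i$ plus the value of the orders it holds. A builder with the largest position is a *leader*.

The block is then sold in a second-price auction with no reserve, in which builder $i$ bids its value $B_i+\xi_i$. Its expected profit there is

$$g_i(B)=\mathbf E\Big(B_i+\xi_i-\max_{j\ne i}(B_j+\xi_j)\Big)^+ . \tag{2.1}$$

Only differences matter in (2.1), so values may be measured from any common baseline. Each builder maximizes its expected block profit minus its payments to users.

**Definition 2.3.** *A builder overbids if winning at its bid would leave it strictly worse off than every outcome in which a rival wins that order. An equilibrium is a pure-strategy subgame-perfect equilibrium in which no builder ever overbids. Ties are broken by a history-dependent priority order, specified as part of the equilibrium.*

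**Remark 2.4.** The tie-breaking convention plays the role of the infinitesimal bid increments in [10]. Assumption 2.1 covers normal, logistic and Gumbel noise. With Gumbel noise of scale $\beta$, builder $i$ wins the block with probability $e^{B_i/\beta}/\sum_je^{B_j/\beta}$. This is the Plackett–Luce form used in [9], with weights that now depend on the outcome of the OFA.

## 3. Analysis of the Builders' Game

We write the block profit as an integral over price levels, solve a two-builder recursion at each level, and assemble the solutions into an equilibrium for $M$ builders.

### 3.1. A Two-Builder Recursion

Fix a level $t\in\mathbb R$, and let

$$P(x)=\mathbf P(x+\xi_1\le t),\qquad Q(x)=1-P(x),\qquad q(x)=Q'(x)>0 .$$

We suppress $t$ in the notation, and integrals in $t$ are over $\mathbb R$. Then

$$g_i(B)=\int Q(B_i)\prod_{j\neq i}P(B_j)\,dt .$$

A log-concave density has log-concave distribution and survival functions [1]. Hence $P$ and $Q$ are log-concave, $q/P$ is nondecreasing, and $q/Q$ is nonincreasing. It follows that for $0\le r\le z-y$,

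$$
\begin{aligned}
P(y+r)P(z-r)&\ge P(y)P(z),\\
q(y+r)P(z-r)&\ge q(y)P(z),\\
Q(y+r)q(z-r)&\ge Q(y)q(z).
\end{aligned}\tag{3.1}
$$

The first line is log-concavity of $P$. The second follows from it and the monotonicity of $q/P$. The third follows in the same way from log-concavity of $Q$ and the monotonicity of $q/Q$.

Let $\mathbf v$ be a finite list of positive numbers with sum $S$. If it is nonempty, let $v$ be its first entry and $\mathbf v'$ the rest. Put $u_\emptyset(x,y)=Q(x)P(y)$, and for $x\ge y$ define

$$
\begin{aligned}
\rho_{\mathbf v}(x,y)&=u_{\mathbf v'}(y+v,x)-u_{\mathbf v'}(y,x+v),\\
u_{\mathbf v}(x,y)&=u_{\mathbf v'}(x+v,y)-\rho_{\mathbf v}(x,y),\\
u_{\mathbf v}(y,x)&=u_{\mathbf v'}(y,x+v)=Q(y)P(x+S).
\end{aligned}\tag{3.2}
$$

The arguments of $u$ are a builder's own position and its rival's. In (3.2) the leader takes the order and pays $\rho$, which is the rival's gain from taking it instead.

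The last two lines agree at $x=y$, so $u_{\mathbf v}$ is continuous. By induction, finitely many lines $x-y=\text{const}$ cut the plane into strips, on each of which $u_{\mathbf v}$ is a finite linear combination of translates of $Q(x)P(y)$ and $Q(y)P(x)$. The lines, translations and coefficients do not depend on $t$. Derivatives below are taken off these lines.

**Lemma 3.1.** *On the set $x\ge y$, the following hold.*

1. *$\partial_1u_{\mathbf v}(x,y)\ge q(x+S)P(y)$ and $-\partial_2u_{\mathbf v}(x,y)\ge Q(x+S)q(y)$.*
2. *For nonempty $\mathbf v$, the function $\rho_{\mathbf v}$ is positive, nonincreasing in $x$ and nondecreasing in $y$.*
3. *$Q(y)P(x+S)\le u_{\mathbf v}(x,y)\le Q(x+S)P(y)$.*

*Proof.* Part 1, the last line of (3.2) and continuity imply that $u_{\mathbf v}$ is strictly increasing in its first argument and strictly decreasing in its second, on the whole plane.

We use induction on the length of the list. The empty list is immediate. Assume the lemma for $\mathbf v'$. Strict monotonicity of $u_{\mathbf v'}$ gives $\rho_{\mathbf v}>0$.

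Put $z=x+S$. Let $r=v$ if $y+v<x$, and $r=S$ if $y+v>x$. Using the explicit formula in the first case and the induction hypothesis in the second,

$$\partial_1u_{\mathbf v'}(y+v,x)\ge q(y+r)P(z-r),\qquad -\partial_2u_{\mathbf v'}(y+v,x)\ge Q(y+r)q(z-r).$$

Since $u_{\mathbf v'}(y,x+v)=Q(y)P(z)$, the last two lines of (3.1) give $\partial_2\rho_{\mathbf v}\ge0\ge\partial_1\rho_{\mathbf v}$. This proves part 2.

Part 1 follows by differentiating the second line of (3.2) and applying part 2 and the induction hypothesis. In part 3, the lower bound is $u_{\mathbf v}(x,y)\ge u_{\mathbf v}(y,x)$, and the upper bound follows by induction from $\rho_{\mathbf v}>0$. ∎

### 3.2. Equilibrium among $M$ Builders

Let $i^*$ be a rival of $i$ with the largest position. Our candidate for the payoff of builder $i$, when the list $\mathbf v$ remains to be sold, is

$$U_i^{\mathbf v}(B)=\int u_{\mathbf v}(B_i,B_{i^*})\prod_{l\ne i,i^*}P(B_l)\,dt. \tag{3.3}$$

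These functions are continuous and symmetric under relabeling, and $U_i^\emptyset=g_i$. If builder 1 is a leader, then $U_j^{\mathbf v}(B)=g_j(B+Se_1)$ for $j\ne1$. On each smooth piece we may differentiate under the integral, because a log-concave density has exponentially decaying tails.

The first lemma compares the leader's rivals.

**Lemma 3.2.** *Let $B_1\ge\dots\ge B_M$, let $\mathbf v=(v,\mathbf v')$, and write $U=U^{\mathbf v'}$. For $j\ne1$, the following hold.*

1. *$U_j(B+ve_l)\ge U_j(B+ve_1)$ for all $l\neq j$.*
2. *The difference*

$$U_j(B+ve_j)-U_j(B+ve_1)=\int\rho_{\mathbf v}(B_1,B_j)\prod_{l\ne1,j}P(B_l)\,dt \tag{3.4}$$

*is positive, and is largest at $j=2$.*

*Proof.* (1) Let $l\ne1,j$. At $B+ve_l$, the strongest rival of $j$ can be taken to be $1$ or $l$, and $j$ is not ahead of it. The factors of the integrand belonging to builders $l$ and $1$ are therefore $P(B_l+r)P(B_1+S-r)$, with $r=v$ or $r=S$. At $B+ve_1$ they are $P(B_l)P(B_1+S)$. The remaining factors agree, so (3.1) applies.

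(2) In both states builder 1 is a strongest rival of $j$, which gives (3.4). The rest follows from $0<\rho_{\mathbf v}(B_1,B_j)\le\rho_{\mathbf v}(B_1,B_2)$ and $P(B_2)\le P(B_j)$. ∎

The second lemma shows that the leader is willing to outbid every rival, including those that do not set the price.

**Lemma 3.3.** *Let $U=U^{\mathbf v}$ for any list $\mathbf v$, let builder 1 be a leader at $B$, and let $j\ne1$ and $a>0$. Then*

$$(U_1+U_j)(B+ae_1)\ge(U_1+U_j)(B+ae_j),$$

*and the inequality is strict if $B_j<B_1$.*

*Proof.* If $B_j=B_1$, the two sides agree by symmetry. Suppose $B_j<B_1$. If $B_j+a>B_1$, interchange coordinates $1$ and $j$ of $B+ae_j$, which does not change $U_1+U_j$. In either case we then reach $B+ae_1$ by continuously moving the amount $\min\{a,B_1-B_j\}$ from $j$ to $1$. Builder 1 is the only leader in the interior of this path. It suffices to prove

$$\Delta:=(\partial_1-\partial_j)(U_1+U_j)>0$$

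at all but finitely many points of the path.

Let $B$ now denote a point of the path in the interior of a smooth piece, and put $C=B+Se_1$. In a block auction at positions $C$, let $\theta_{il}$ be the probability that $i$ is first and $l$ is second, and let $\theta_i$ be the probability that $i$ is first:

$$\theta_{il}=\int Q(C_i)q(C_l)\prod_{n\ne i,l}P(C_n)\,dt,\qquad \theta_i=\sum_{l\ne i}\theta_{il}=\int q(C_i)\prod_{n\ne i}P(C_n)\,dt .$$

For distinct $i,h$ with $C_i\ge C_h$, we have

$$\theta_{il}\ge\theta_{hl}\quad(l\ne i,h),\qquad\qquad\theta_{ih}\ge\theta_{hi}. \tag{3.5}$$

These follow from $Q(C_i)P(C_h)\ge Q(C_h)P(C_i)$ and $Q(C_i)q(C_h)\ge Q(C_h)q(C_i)$. If $C_i>C_h$, then $\theta_{ih}>\theta_{hi}$. Indeed, the nonnegative function $Q(C_i)q(C_h)-Q(C_h)q(C_i)$ then has integral $\mathbf P(|\zeta|<C_i-C_h)>0$, and all other factors are positive.

Since $U_j(B)=g_j(C)$, we have $(\partial_1-\partial_j)U_j=-\theta_{j1}-\theta_j$. Lemma 3.1(1) gives $\partial_1U_1\ge\theta_1$. It remains to bound $-\partial_jU_1$.

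*Case 1: $j$ is the strongest rival of builder 1.* Lemma 3.1(1) gives $-\partial_jU_1\ge\theta_{1j}$. By (3.5),

$$\Delta\ge2(\theta_{1j}-\theta_{j1})+\sum_{l\ne1,j}(\theta_{1l}-\theta_{jl})>0 .$$

*Case 2: the strongest rival is $h\ne j$.* The lower bound in Lemma 3.1(3) gives

$$-\partial_jU_1=\int u_{\mathbf v}(B_1,B_h)\,q(B_j)\prod_{l\ne1,h,j}P(B_l)\,dt\ \ge\ \theta_{hj}.$$

Hence $\Delta\ge\theta_1+\theta_{hj}-\theta_j-\theta_{j1}$, and the right side equals

$$(\theta_{1j}-\theta_{j1})+(\theta_{1h}-\theta_{j1})+(\theta_{hj}-\theta_{jh})+\sum_{l\ne1,h,j}(\theta_{1l}-\theta_{jl}).$$

By (3.5), the first term is positive and the others are nonnegative. For the second term, use $\theta_{1h}\ge\theta_{h1}\ge\theta_{j1}$. ∎

Write $\mathbf v_k=(v_k,\dots,v_K)$ and $d_k=d+v_1+\dots+v_{k-1}$.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, an equilibrium exists. In every equilibrium, if order $k$ is on sale at positions $B$, then a leader wins it, and builder $i$ has continuation payoff $\mathbf E[U_i^{\mathbf v_k}(B)\mid\mathcal F_k]$.*

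*In particular, builder 1 wins all orders, up to relabeling when $d=0$. The prices are $p_k=\mathbf E[\hat p_k\mid\mathcal F_k]$, where*

$$\hat p_k=\int\rho_{\mathbf v_k}(\bar f_2+d_k,\bar f_2)\prod_{l\ge3}P(\bar f_l)\,dt. \tag{3.6}$$

*Proof.* We use backward induction, starting from $U^\emptyset=g$. Label the builders so that $B_1\ge\dots\ge B_M$. If $j$ wins order $k$, then by the induction hypothesis the payoff of $i$, before the current payment, is

$$A_i(j)=\mathbf E\big[U_i^{\mathbf v_{k+1}}(B+v_ke_j)\mid\mathcal F_k\big].$$

For $j\ne1$ put $W_j=A_j(j)-A_j(1)$. Lemmas 3.2 and 3.3 hold for every realization of the future orders, so they survive conditional expectation:

- (a) $A_j(l)\ge A_j(1)$ for $l\ne j$;
- (b) $0<W_j\le W_2$;
- (c) $A_1(1)-A_1(j)\ge W_j$, strictly if $B_j<B_1$.

By (a), builder $j\neq1$ overbids exactly when it bids more than $W_j$.

*Existence.* Let builders 1 and 2 bid $W_2$, let the others bid zero, and give builder 1 priority. By (b), no rival gains by outbidding. By (c), builder 1 does not overbid, and does not gain by leaving the order to builder 2.

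*Uniqueness.* Suppose a builder $j$ with $B_j<B_1$ wins. Its bid is at most $W_j$, so by (c) builder 1 gains by bidding slightly more. Thus the winner is a leader, and we may call it builder 1. If it bids less than $W_2$, builder 2 gains by outbidding it. If it bids more, it gains by lowering its bid, since no rival bids above $W_2$. The price is therefore $W_2$.

The resulting payoffs are $A_1(1)-W_2$ for builder 1 and $A_j(1)$ for $j\ne1$. By (3.2)–(3.4), these equal $\mathbf E[U_i^{\mathbf v_k}(B)\mid\mathcal F_k]$. Formula (3.6) is (3.4) along the equilibrium path. ∎

## 4. The Users' Rebates

Call order $k$ *pivotal* if $v_k>d_k$, that is, if it would put the runner-up in the lead. Throughout this section, $L=d+V$ is the final lead.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the following hold in every equilibrium.*

1. *At most $1+\log_2\frac{d+V}{d+v_1}$ orders are pivotal.*
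2. *The other orders satisfy*

$$\mathbf E\sum_{k=1}^Kp_k\,\mathbf I(v_k\le d_k)\le\sigma .$$

3. *Adding a builder whose mean own MEV is at most $\bar f_2$ strictly lowers every $p_k$.*

*Proof.* (1) The lead increases from $d+v_1$ after the first order to $d+V$ at the end, and each pivotal order more than doubles it.

(2) If $v_k\le d_k$, then (3.2) gives

$$\rho_{\mathbf v_k}(\bar f_2+d_k,\bar f_2)=Q(\bar f_2+v_k)P(\bar f_1+V-v_k)-Q(\bar f_2)P(\bar f_1+V).$$

Also $2v_k\le d_k+v_k\le L$. Bound the product in (3.6) by $1$, and use $\int Q(x)P(y)\,dt=w(y-x)$. By convexity of $w$,

$$\hat p_k\le w(L-2v_k)-w(L)\le\frac{2v_k}{L}\,w(0)=\frac{\sigma v_k}{L}. \tag{4.1}$$

These bounds sum to at most $\sigma$. The event $\{v_k\le d_k\}$ lies in $\mathcal F_k$, so taking expectations proves the claim.

(3) Entry multiplies the positive integrand in (3.6) by a factor smaller than $1$. ∎

For example, take identical builders and orders of equal value. Only the first order is pivotal, and the other $K-1$ users share at most $\sigma$. The runner-up expects to lose all later orders, so a single order is worth little to it.

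A pivotal order, in contrast, carries the rent on all the orders after it, and its price depends on their sequence in a complicated way. The next lemma shows that this dependence cancels when we average over arrival orders.

**Lemma 4.2.** *Let $M=2$, and let $\mathbf v=(v_1,\dots,v_n)$ be a deterministic list with sum $S$. Let $R(z;\mathbf v)$ be the total price paid from an initial lead $z\ge0$, averaged over the $n!$ orderings of the list. Then*

$$R(z;\mathbf v)=\sum_{k=1}^n\Big[(v_k-z)^++w\big(z+S-2\min\{v_k,z\}\big)-w(z+S)\Big].$$

*Proof.* We use induction on $n$, for all $z\geq 0$ at once. The case $n=0$ is trivial. By Theorem 3.4, the averaged payoff of the leader is $z+S+w(z+S)-R(z;\mathbf v)$, and that of its rival is $w(z+S)$. Define

$$
\begin{aligned}
N(y)&=w(z+S-2y)-w(z+S),\\
a(x)&=(x-z)^++N(\min\{x,z\}),\\
T(x,y)&=(x-y-z)^++N(\min\{x,y+z\}).
\end{aligned}
$$

We must show that $R(z;\mathbf v)=\sum_i a(v_i)$.

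Suppose $v_i$ comes first, and average over the orderings of the remaining list $\mathbf v_{-i}$. By the induction hypothesis, the later orders fetch

$$R(z+v_i;\mathbf v_{-i})=\sum_{k\ne i}T(v_k,v_i). \tag{4.2}$$

We claim that the first order fetches

$$a(v_i)+\sum_{k\ne i}\big[a(v_i)-T(v_i,v_k)\big]. \tag{4.3}$$

If $v_i\le z$, its price is $N(v_i)=a(v_i)$, and $T(v_i,v_k)=a(v_i)$ for all $k$. So (4.3) holds.

If $v_i>z$, the rival would take a lead of $v_i-z$ by winning. The price is its gain from doing so, which is

$$S-z+N(z)-R(v_i-z;\mathbf v_{-i})=a(v_i)+\sum_{k\ne i}v_k-R(v_i-z;\mathbf v_{-i}).$$

Since $S-z-2\min\{v_k,v_i-z\}=S+z-2\min\{v_k+z,v_i\}$, the induction hypothesis gives

$$R(v_i-z;\mathbf v_{-i})=\sum_{k\ne i}\Big[(v_k-v_i+z)^++N(\min\{v_i,v_k+z\})-N(z)\Big].$$

Now (4.3) follows from the identity $v_k-(v_k-v_i+z)^+=(v_i-z)-(v_i-v_k-z)^+$.

Adding (4.2) and (4.3), the total price when $v_i$ comes first is

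$$n\,a(v_i)+\sum_{k\ne i}\big[T(v_k,v_i)-T(v_i,v_k)\big].$$

The bracket is antisymmetric in $(i,k)$, so it cancels when we average over $i$. ∎

Let $\mathcal R=\mathbf E\sum_kp_k$ be the expected total rebate. Put $\gamma=\mathbf E(\max_{l\ge3}f_l-f_2)^+$, with $\gamma=0$ if $M=2$. Neither $\sigma$ nor $\gamma$ depends on the orders, and both tend to zero when the noise is scaled to zero.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2 hold and $(v_1,\dots,v_K)$ is exchangeable. If $M=2$, then in every equilibrium*

$$\mathcal R=\sum_{k=1}^K\mathbf E\Big[(v_k-d)^++w\big(L-2\min\{v_k,d\}\big)-w(L)\Big]. \tag{4.4}$$

*For every $M\ge2$,*

$$-\gamma\ \le\ \mathcal R-\sum_{k=1}^K\mathbf E(v_k-d)^+\ \le\ \frac\sigma2, \tag{4.5}$$

*and the constant $1/2$ cannot be improved.*

*Proof.* By Theorem 3.4, $\mathcal R=\mathbf E\sum_k\hat p_k$, and $\hat p_k$ is the price of order $k$ when the realized list is known in advance. Exchangeability lets us average over orderings. Lemma 4.2 then gives (4.4).

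Let $\mathcal R_2$ be the right side of (4.4). The second line of (3.2) telescopes to

$$0\le\sum_k\rho_{\mathbf v_k}(\bar f_2+d_k,\bar f_2)=Q(\bar f_1+V)P(\bar f_2)-u_{\mathbf v_1}(\bar f_1,\bar f_2)\le P(\bar f_2).$$

Hence, by (3.6),

$$0\le\mathcal R_2-\mathcal R\le\int P(\bar f_2)\Big(1-\prod_{l\ge3}P(\bar f_l)\Big)dt=\gamma .$$

Put $y_k=\min\{v_k,d\}$ and $N(y)=w(L-2y)-w(L)$. To prove (4.5), it remains to show $0\le\sum_kN(y_k)\le\sigma/2$. The lower bound is clear, as is the case $d=0$.

For $d>0$, let $y=\max_ky_k$ and $c=L-y$. Then $y\le\sum_ky_k\le V\le c$. Let $G(z)=\mathbf P(\zeta>z)=-w'(z)$. Since $N$ is convex and $N(0)=0$,

$$\sum_kN(y_k)\le\frac cy\,N(y)=2c\cdot\frac1{2y}\int_{c-y}^{c+y}G(z)\,dz .$$

The density of $\zeta$ is symmetric, and it is log-concave as a convolution of log-concave densities. So $G$ is convex on $[0,\infty)$, and its mean over $[c-y,c+y]$ is at most its mean over $[0,2c]$. The right side is therefore at most $\int_0^{2c}G\le w(0)=\sigma/2$.

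For sharpness, take $M=2$, $K=1$ and $v_1=d\to\infty$. Then $\mathcal R=w(0)-w(2d)\to\sigma/2$. ∎

The same formula shows where the rest of the MEV goes.

**Proposition 4.4.** *Under the assumptions of Theorem 4.3, the validator receives at most $\max_{j\ge2}f_j$. The expected profit of builder 1 is within $\gamma+\sigma/2$ of*

$$d+\sum_{k=1}^K\mathbf E\min\{v_k,d\}.$$

*If the values are i.i.d. and $K\to\infty$ with the builders fixed, the users' share $\mathcal R/\mathbf EV$ converges to $\mathbf E(v_1-d)^+/\mathbf Ev_1$.*

*Proof.* Only builder 1 holds orders, so the second-highest block value is at most $\max_{j\geq 2}f_j$. The expected block profit of builder 1 is $\mathbf E(f_1+V-\max_{j\ge2}f_j)^+$. Dropping the positive part shows that this is at least $d+\mathbf EV-\gamma$. Dropping builders $3,\dots,M$ shows that it is at most $d+\mathbf EV+\sigma/2$. Now subtract $\mathcal R$ and use (4.5). The limit also follows from (4.5). ∎

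For $K=1$ and vanishing noise, we recover Theorem 2 of [6]. If instead there are $K$ orders, each worth at least $d$, a head start of $d$ yields a profit of about $(K+1)d$.

Selling all orders as one batch is the case of a single order of value $V$, and returns about $\mathbf E(V-d)^+$. The users' loss therefore comes from selling the orders one at a time. Batching does not reduce centralization, since builder 1 still buys everything.

## 5. Two Variations

### 5.1. Builder-Specific Order Values

In [9] the builders differ in what they can extract from an order. Let $M=2$, and let order $k$ be worth $v_{ik}\in(0,v_{\max}]$ to builder $i$. The pairs $(v_{1k},v_{2k})$ are independent across $k$ and of the noise, and both builders learn each pair only on its arrival. Write

$$s_k=\frac{v_{1k}+v_{2k}}2,\qquad m_k=\mathbf E\,\frac{v_{1k}-v_{2k}}2,\qquad \epsilon_k=\frac{v_{1k}-v_{2k}}2-m_k,\qquad D=d+\sum_km_k .$$

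We call a law *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-a,a]$ with $a\ge0$.

**Theorem 5.1.** *In this setting, suppose that Assumption 2.1 holds, that $\epsilon_k$ is symmetric unimodal conditionally on $s_k$, and that $|D|\ge2v_{\max}$. Then an equilibrium exists. In every equilibrium, one builder wins all the orders and $\mathcal R\le\sigma$.*

The proof is given in Appendix A. The condition on $\epsilon_k$ holds when $v_{ik}=\bar v_i+c_k+\eta_{ik}$, where $c_k$ is a common component and $\eta_{1k},\eta_{2k}$ are i.i.d. log-concave and independent of $c_k$. In that case $D=d+K(\bar v_1-\bar v_2)/2$. A difference in ability of order $1/K$ per order is thus enough to bound the total rebate.

### 5.2. Payment on Inclusion

We return to common values and $M$ builders, and change the auction in two ways.

- A builder that holds order $k$ at price $p$ pays only if it wins the block, and must then include the order. Its position changes by $v_k-p$.
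- A sole highest bidder receives the order exclusively, at its bid. If several builders tie for the highest bid, all $M$ builders receive the order at that bid.

The auctioneer needs no knowledge of the values.

**Proposition 5.2.** *Under Assumptions 2.1 and 2.2, this game has a pure subgame-perfect equilibrium in which no bid exceeds the order's value. In every such equilibrium, each order is included, user $k$ receives $v_k$, and the block goes to the builder with the largest $f_i$.*

*Proof.* We show by backward induction that the continuation payoffs are $g_i(B)$. The function $g_i$ is strictly increasing in $B_i$, decreasing in the other positions, and invariant under common shifts.

Suppose the highest bid is $p<v_k$. A builder $i$ that is not the sole highest bidder earns at most $g_i(B)$, and would earn more with a bid in $(p,v_k)$. So the highest bid is $v_k$. A sole highest bidder would gain by lowering it slightly. Hence the order is shared at price $v_k$, and positions do not change.

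Conversely, if everyone bids $v_k$, a lower bid leaves all positions unchanged, and a higher bid lowers the deviator's position. ∎

This Bertrand argument relies on the builders knowing $v_k$. When the value is uncertain and execution is optional, contingent payments create the free option analyzed in [11].

## 6. Numerical Results

Table 1 evaluates (4.4) for two builders with Gumbel noise of scale $1$, for which $w(z)=\log(1+e^{-z})$ and $\sigma/2=\log2$. The head start is $d=1$, and every order is worth $1$.

| Number of orders $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Total rebate, orders sold in turn | 0.566 | 0.529 | 0.326 | 0.078 | 0.001 |
| Total rebate, one batch | 0.566 | 1.265 | 2.109 | 4.016 | 9.000 |
| Probability that builder 1 wins the block | 0.881 | 0.953 | 0.982 | 0.998 | 1.000 |

*Table 1. Rebates and concentration under upfront payment. The last row is the same for both formats.*

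In this example, more order flow lowers the total rebate when orders are sold in turn. Under the rule of Section 5.2, the users receive $K$, and builder 1 wins the block with probability $0.731$ for every $K$.

## 7. Conclusions

We have solved the sequential OFA with common order values, upfront payment and log-concave block noise, for any number of builders. One builder buys all the orders, and only the pivotal ones can earn more than a bounded total. With exchangeable values, the expected total rebate is, up to a bounded error, what remains after that builder's head start is deducted from every order. Batching restores most of the total rebate in a large market. Payment on inclusion with sharing restores each user's rebate and adds nothing to builder concentration.

The negative results concern exclusive sales without reserve prices, and do not apply to designs that forward each order to all builders. Reserve prices, privately known order values, and builder-specific values with $M\ge3$ remain open.

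## Appendix A. Proof of Theorem 5.1

Let $\mathcal C$ be the class of nondecreasing Lipschitz functions $U:\mathbb R\to\mathbb R$ that are convex on $(-\infty,0]$ and for which $J(r)=U(r)+U(-r)$ is strictly increasing on $[0,\infty)$.

**Lemma A.1.** *Let $U\in\mathcal C$.*

1. *For $c\le0$, the function $H_c(r)=U(c+r)+U(c-r)$ is nondecreasing on $[0,\infty)$.*
2. *If $\epsilon$ is bounded and symmetric unimodal, then $x\mapsto\mathbf EU(x+\epsilon)$ belongs to $\mathcal C$.*
3. *For $s>0$ and $z\ge0$, put*

$$p(z)=U(s-z)-U(-s-z),\qquad\tilde U(z)=U(z+s)-p(z),\qquad\tilde U(-z)=U(-z-s).$$

*Then $\tilde U\in\mathcal C$.*

*Proof.* (1) For $r\le|c|$ this is convexity. For $r\ge|c|$, write

$$H_c(r)=J(c+r)-[U(-c-r)-U(c-r)].$$

The bracket is the increment of $U$ over an interval of fixed length in $(-\infty,0]$, which moves left as $r$ grows. It is therefore nonincreasing in $r$.

(2) By mixing, it suffices to take $\epsilon$ uniform on $[-a,a]$ with $a>0$. Let $\bar U(x)=\mathbf EU(x+\epsilon)$. For $c\le0$ and $r>0$,

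$$\frac{d}{dr}\big[\bar U(c+r)+\bar U(c-r)\big]=\frac{H_c(r+a)-H_c(|r-a|)}{2a}\ge0,$$

with strict inequality when $c=0$. This gives the condition on $J$. It also gives midpoint convexity, and hence convexity, on $(-\infty,0]$.

(3) The function $p$ is nonincreasing. For $z\ge s$ this is convexity, and for $z\le s$ it follows from $p(z)=J(s-z)-H_{-s}(z)$. The two definitions of $\tilde U(0)$ agree. Hence $\tilde U$ is Lipschitz, nondecreasing and convex on $(-\infty,0]$. Finally, $\tilde U(z)+\tilde U(-z)=J(z+s)-p(z)$ is strictly increasing. ∎

*Proof of Theorem 5.1.* The sign of $d$ plays no role below, so we relabel the builders to make $D>0$. After order $k$ is sold, define the adjusted lead

$$x_k=B_1-B_2+\sum_{l>k}m_l .$$

Then $x_0=D$, and $x_k=x_{k-1}+\epsilon_k\pm s_k$, with the plus sign if builder 1 wins.

We claim that the continuation payoffs are $U_k(x_k)$ and $U_k(-x_k)$ for some $U_k\in\mathcal C$. This holds for $k=K$, with the strictly convex function $U_K(x)=w(-x)$.

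Assume it for $k$, and let $z=x_{k-1}+\epsilon_k$. By symmetry we may take $z\ge0$. Builder 2 gains $p(z)\geq 0$ from winning order $k$ rather than losing it. The gain of builder 1 is larger by $J(z+s_k)-J(|z-s_k|)$, which is positive for $z>0$ and zero for $z=0$. As in Theorem 3.4, a stage equilibrium exists, the price is $p(z)$, and builder 1 wins if $z>0$. The payoffs are $\tilde U(z)$ and $\tilde U(-z)$. Now average over $\epsilon_k$ given $s_k$, and then over $s_k$. Lemma A.1 and the symmetry of $\epsilon_k$ give the claim for $k-1$.

Since both values lie in $(0,v_{\max}]$, we have $|m_k+\epsilon_k|\le\min\{s_k,v_{\max}-s_k\}$. By symmetry the same bound holds almost surely for $|m_k-\epsilon_k|$, and hence for $|\epsilon_k|$. Thus $X_k:=s_k+\epsilon_k$ lies in $[0,v_{\max}]$, and $s_k-\epsilon_k\le v_{\max}$.

It follows that from any adjusted lead of at least $v_{\max}$, builder 1 wins the next order and the adjusted lead does not fall. Since $D\ge2v_{\max}$, builder 1 wins every order. It would also win all later orders after losing any single one. With $L=D+\sum_lX_l$, we have $L\ge2s_k$, and as in (4.1),

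$$p_k=\mathbf E\big[w(L-2s_k)-w(L)\mid\mathcal F_k\big]\le\sigma\,\mathbf E[s_k/L\mid\mathcal F_k].$$

Finally, $L-X_k$ is independent of order $k$, and $\mathbf EX_k=\mathbf Es_k$. Therefore

$$\sum_k\mathbf E\frac{s_k}{L}\le\sum_k\mathbf E\frac{s_k}{L-X_k}=\sum_k\mathbf E\frac{X_k}{L-X_k}\le\mathbf E\frac{L-D}{L-v_{\max}}\le1 .$$

Hence $\mathcal R\le\sigma$. ∎
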